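\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\setk}{\mathcal{K}}
\newcommand{\sete}{\mathcal{E}}

\begin{document}
\title{A Short Proof of the Common Randomness Capacity Formula for Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two terminals observe the components of an i.i.d.\ bivariate Gaussian source and want to agree on a random variable, aided by one-way communication over a memoryless channel. Labidi, Ezzine, Deppe and Boche gave a single-letter formula for the common randomness (CR) capacity of this model. We give a short, elementary proof of their theorem for every correlation coefficient and every channel capacity. The direct part uses random two-dimensional subspaces as codewords, so that one exact probability replaces all typicality lemmas. The converse rests on the chain rule and needs no single-letterization. The proof also shows that the maximum in the formula is attained and gives its value. The only coding theorem we quote is Shannon's theorem for the channel.
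\end{abstract}

\section{Introduction}
Common randomness (CR) is a random variable that two separated terminals both know with high probability. It lets them run a randomized protocol in step. It is particularly valuable in identification over channels \cite{AD}, where it can raise the capacity \cite{AC}.

Ahlswede and Csisz\'ar \cite{AC} determined the largest rate of CR that can be obtained from a finite source with one-way communication. Labidi, Ezzine, Deppe and Boche \cite{LEDB} extended the formula to bivariate Gaussian sources. Their direct part combines binning with typicality lemmas for continuous alphabets, and their converse single-letterizes with the Csisz\'ar sum identity. The two parts approach the communication constraint from opposite sides, so joining them also requires continuity in the channel capacity. For Polish alphabets, \cite{Polish} uses Mitran's typicality \cite{Mitran} and obtains bounds that agree outside a countable set of capacities.

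Watanabe and Oohama \cite{WO} solved the related problem of one-way secret key agreement from scalar Gaussian sources in closed form, using the entropy power inequality for the converse. Liu, Cuff and Verd\'u \cite{LCV} gave an achievability proof based on the likelihood encoder and soft covering. Two geometric schemes are closest to ours. One is the two-threshold CR scheme of Guruswami and Radhakrishnan \cite{GR} and of Ghazi and Jayram \cite{GJ}, which uses many more samples than it outputs bits. The other is the binned spherical code of Lapidoth, Mal\"ar and Wigger \cite{LMW} for source coding with side information, which is analyzed through asymptotics of cap areas.

Our contribution is a simpler proof of the theorem of \cite{LEDB}. We keep binning and the two thresholds, but take the codewords to be \emph{planes} through the origin of $\R^n$. A nonzero vector lies within an acute angle $\theta$ of a random plane with probability exactly $\sin^{n-2}\theta$. This one identity gives the covering bound, the packing bound and the entropy of the CR. No typical sets, Markov lemma, soft covering or cap estimates are needed. For the converse we derive one inequality from the chain rule, in all dimensions at once, and do not appeal to the entropy power inequality. In dimension $n$ it bounds every protocol, and in dimension one it evaluates the single-letter formula. The three lemmas we use are known facts. We prove each of them and give their origins in Remark~\ref{rem:credit}.

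\emph{Paper Outline:} Section~\ref{sec:prelim} proves the lemmas. Section~\ref{sec:model} describes the model, states the theorem and evaluates the maximum in it. Sections~\ref{sec:direct} and~\ref{sec:converse} give the direct part and the converse, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
Logarithms are binary, $D(\cdot\|\cdot)$ is relative entropy, and $U-X-Y$ denotes a Markov chain. We write $\|\cdot\|$ for the Euclidean norm and $Q_s$ for the Gaussian law $\mathcal N(0,sI_n)$ on $\R^n$.

The pair $(X,Y)$ is jointly Gaussian with positive variances and correlation coefficient $\rho$, and $(X^n,Y^n)$ consists of $n$ independent copies of it. Invertible affine maps of $X$ and of $Y$ change neither the CR problem nor any mutual information. We therefore assume that $0\le\rho\le1$ and
\begin{equation}\label{eq:source}
Y^n=\rho X^n+\sigma N^n,\qquad \sigma=\sqrt{1-\rho^2},
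\end{equation}
where $X^n$ and $N^n$ are independent with law $Q_1$. For $\rho<1$, put
\[
g(R)=\tfrac12\log\bigl(\rho^2+\sigma^2 2^{2R}\bigr).
\]
This is a continuous increasing bijection of $[0,\infty]$ onto itself.

\subsection{Closeness to a Plane}
A \emph{plane} is a two-dimensional linear subspace $F$ of $\R^n$, and $\Pi_F$ is the orthogonal projection onto it. A \emph{random plane} is the span of two independent vectors of law $Q_1$. Its distribution is rotation invariant.

\begin{definition}
Let $0<s\le1$. A vector $x\in\R^n$ is $s$-close to a plane $F$ if $\|\Pi_Fx\|\ge\sqrt{1-s}\,\|x\|$.
\end{definition}

\begin{lemma}\label{lem:plane}
Let $n\ge3$ and $0<s\le 1$. The probability that $x$ is $s$-close to $F$ equals $s^{n/2-1}$ in each of the following cases:
\begin{enumerate}
\item[(a)] $F$ is a fixed plane and $x$ has law $Q_1$;
\item[(b)] $F$ is a random plane and $x\ne0$ is fixed.
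\end{enumerate}
\end{lemma}
\begin{proof}
(a) The variables $\xi=\|\Pi_Fx\|^2$ and $\eta=\|x\|^2-\xi$ are independent and chi-squared with $2$ and $n-2$ degrees of freedom. In particular, $\Pr\{\xi\ge a\}=e^{-a/2}$ for $a\ge0$. The probability in question is thus
\[
\Pr\{\xi\ge(1/s-1)\eta\}=\E\, e^{-(1/s-1)\eta/2}=s^{(n-2)/2}.
\]
(b) By rotation and scale invariance, the probability is the same for all $x\neq0$. Average it over $x\sim Q_1$ and use (a).
\end{proof}

\subsection{An Information Inequality}
\begin{lemma}\label{lem:contract}
Let $0<\rho<1$, $s>0$ and $t=\sigma^2+\rho^2s$, and suppose that $\lambda=\rho^2s/t$ is rational. Let $P$ be a law on $\R^n$, and let $P'$ be the output law of the channel $x\mapsto\rho x+\sigma N^n$ with input law $P$. Then
\[
D(P'\|Q_t)\le\lambda\, D(P\|Q_s).
\]
\end{lemma}
\begin{proof}
We may assume $D(P\|Q_s)<\infty$. Write $\lambda=k/m$ with integers $0<k<m$. Take $A_1,\dots,A_m$ i.i.d.\ with law $Q_1$, and set
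\[
S=\sqrt{s/m}\,\sum_{i=1}^mA_i,\qquad S'=\sqrt{t/k}\,\sum_{i=1}^kA_i .
\]
These vectors are jointly Gaussian, with laws $Q_s$ and $Q_t$ and cross-covariance $\sqrt{st\lambda}\,I_n=\rho sI_n$. Hence $S'$ given $S=x$ is distributed as $\rho x+\sigma N^n$.

Now reweight the law of $(A_1,\dots,A_m)$ by the density $\frac{dP}{dQ_s}(S)$. This leaves conditional laws given $S$ unchanged, so under the new law $S\sim P$ and $S'\sim P'$. Let $D_j$ be the relative entropy of the new law of $(A_1,\dots,A_j)$ with respect to $Q_1^{\otimes j}$, with $D_0=0$. Then $D_m=D(P\|Q_s)$, and $D_k\ge D(P'\|Q_t)$ by data processing. Under the new law, the chain rule gives
\[
D_j-D_{j-1}=D(P_{A_j}\|Q_1)+I(A_j;A_1,\dots,A_{j-1}).
\]
The density is symmetric in the $A_i$, so they are exchangeable. Hence the first term does not depend on $j$, and the second equals $I(A_m;A_1,\dots,A_{j-1})$, which is nondecreasing in $j$. Therefore $D_k\le\frac km D_m$.
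\end{proof}

\begin{lemma}\label{lem:info}
Let $\rho<1$ and $n\ge1$. If $V-X^n-Y^n$, then
\[
g\bigl(\tfrac1nI(V;X^n)\bigr)\le\tfrac1n I(V;X^n|Y^n).
\]
\end{lemma}
\begin{proof}
We have $I(V;Y^n)\le I(X^n;Y^n)<\infty$ and
\begin{equation}\label{eq:diff}
I(V;X^n|Y^n)=I(V;X^n)-I(V;Y^n).
\end{equation}
The claim is therefore clear if $\rho=0$ or if $R=\frac1nI(V;X^n)$ is infinite. Otherwise take $s,t,\lambda$ as in Lemma~\ref{lem:contract}. Apply that lemma to $P=P_{X^n|V=v}$, for which $P'=P_{Y^n|V=v}$, and average over $v$:
\[
I(V;Y^n)+D(Q_1\|Q_t)\le\lambda\bigl[nR+D(Q_1\|Q_s)\bigr].
\]
Here $D(Q_1\|Q_s)=\frac n2[\log s+(1/s-1)\log e]$, and likewise for $t$. Since $1/t-1=\lambda(1/s-1)$, the terms containing $\log e$ cancel, and
\begin{equation}\label{eq:tangent}
I(V;Y^n)+\tfrac n2\log t\le\lambda\bigl[nR+\tfrac n2\log s\bigr].
\end{equation}
As $\lambda$ is continuous and strictly increasing in $s$, it is rational for a dense set of $s$. So \eqref{eq:tangent} holds for all $s>0$. At $s=2^{-2R}$ its right side vanishes, and \eqref{eq:diff} gives
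\[
\tfrac1nI(V;X^n|Y^n)\ge R+\tfrac12\log(\sigma^2+\rho^22^{-2R})=g(R).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:credit}
Lemma~\ref{lem:plane} is a classical beta-distribution calculation. Exact volumes of this kind are used for quantization on Grassmann manifolds \cite{DRL}. Lemma~\ref{lem:contract} is the Gaussian strong data processing inequality. The route to it through sums of i.i.d.\ variables follows Kamath and Nair \cite{KN}, and the monotonicity step is the one behind Han's inequality \cite[Ch.~17]{CT}. Lemma~\ref{lem:info} is usually deduced from the entropy power inequality. Our choice of $s$ is the familiar rescaling that leads from the linear form of that inequality to Shannon's form \cite{DCT}.
\end{remark}

\section{System Model, Definitions and Main Result}\label{sec:model}
\subsection{System Model}
The model is that of \cite{LEDB}. Terminal $A$ sees $X^n$ and Terminal $B$ sees $Y^n$. Terminal $A$ may use a memoryless channel $W$ to Terminal $B$ a total of $n$ times. A protocol consists of a finite set $\setk$ and deterministic measurable maps $\Phi,\Lambda,\Psi$. Terminal $A$ computes $K=\Phi(X^n)\in\setk$ and sends $T^n=\Lambda(X^n)$. Terminal $B$ receives $Z^n$, where $(X^n,Y^n)-T^n-Z^n$, and computes $L=\Psi(Y^n,Z^n)\in\setk$.

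Let $C=C(W)\in[0,\infty]$ be the Shannon capacity of $W$. As in \cite{LEDB}, the channel enters only through two standard facts \cite[Chs.~7 and 9]{CT}:
\begin{enumerate}
\item[(W1)] If $\limsup_n\frac1n\log M_n<C$, there are codes of length $n$ with $M_n$ messages whose maximal error probability tends to $0$.
\item[(W2)] Every admissible input satisfies $I(T^n;Z^n)\le nC$.
\end{enumerate}

\subsection{Definitions and Main Result}
\begin{definition}[\cite{AC,LEDB}]
A CR rate $H$ is achievable if there is a constant $c\ge0$ with the following property. For all $\epsilon,\gamma>0$ and all large $n$, some protocol satisfies
\begin{equation}\label{eq:ach}
\Pr\{K\ne L\}\le\epsilon,\quad |\setk|\le2^{cn},\quad \tfrac1nH(K)>H-\gamma .
\end{equation}
The CR capacity $C_{CR}(p_{XY},W)$ is the supremum of the achievable rates.
\end{definition}

As in \eqref{eq:diff}, the difference $I(U;X)-I(U;Y)$ below equals $I(U;X|Y)$. We also read it this way when both terms are infinite, which can happen only for $\rho=1$.

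\begin{theorem}\label{thm:main}
For every bivariate Gaussian source with positive variances and every memoryless channel $W$,
\begin{equation}\label{eq:main}
C_{CR}(p_{XY},W)=\max_{\substack{U:\ U-X-Y\\ I(U;X)-I(U;Y)\le C(W)}}I(U;X).
\end{equation}
Both sides are equal to
\[
R^*=\begin{cases}
\dfrac12\log\dfrac{2^{2C(W)}-\rho^2}{1-\rho^2}, & \rho^2<1,\\[2mm]
+\infty, & \rho^2=1.
\end{cases}
\]
If $R^*$ is finite, it is itself achievable.
\end{theorem}

\begin{remark}
Formula \eqref{eq:main} is the main theorem of \cite{LEDB}. For $\rho<1$ and $C<\infty$, the quantity $R^*-C$ is the secret key rate of \cite{WO} at public communication rate $C$, when the eavesdropper observes no source; see also \cite[Eq.~(35)]{LCV}.
\end{remark}

We first check that the maximum in \eqref{eq:main} exists and equals $R^*$. If $\rho=1$ or $C=\infty$, then $U=X$ satisfies the constraint and $I(U;X)=\infty=R^*$. Otherwise $R^*$ is finite and $g(R^*)=C$. By Lemma~\ref{lem:info} with $n=1$, every $U$ in \eqref{eq:main} has $g(I(U;X))\le C$, that is, $I(U;X)\le R^*$. For equality, take $U=\sqrt a\,X+N'$, where $a=2^{2R^*}-1$ and $N'$ is standard normal and independent of $(X,Y)$. Since $X$ has variance $\sigma^2$ given $Y$,
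\begin{align*}
I(U;X)&=\tfrac12\log(1+a)=R^*,\\
I(U;X|Y)&=\tfrac12\log(1+a\sigma^2)=g(R^*)=C .
\end{align*}
It remains to prove that $C_{CR}(p_{XY},W)=R^*$.

\section{Direct Proof of Theorem \ref{thm:main}}\label{sec:direct}
A constant $K=L$ achieves rate $0$. We show that every finite $H$ with $0<H\le R^*$ is achievable with $c=H+1$.

\subsection{$I(X;Y)$ is Infinite}
Here $\rho=1$ and $Y^n=X^n$. As in \cite{LEDB}, one sample suffices. Cut $\R$ into $2^{\lceil nH\rceil}$ intervals of equal Gaussian probability, and let both terminals output the interval containing $X_1=Y_1$. Then $K=L$ and $H(K)=\log|\setk|=\lceil nH\rceil$.

\subsection{$I(X;Y)$ is Finite}
Here $\rho<1$. Given $\gamma>0$, fix $R>0$ with $H-\gamma<R<H$. It suffices to construct protocols with
\begin{equation}\label{eq:goal}
\begin{gathered}
\Pr\{K\ne L\}\to0,\qquad \tfrac1n\log|\setk|\to R,\\
\liminf_{n\to\infty}\tfrac1nH(K)\ge R .
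\end{gathered}
\end{equation}
Put $s=2^{-2R}$. Since $R<R^*$,
\[
\tfrac12\log\frac{\sigma^2+\rho^2s}{s}=g(R)<C .
\]
We can thus fix $s'\in(s,1)$ such that $t=\sigma^2+\rho^2s'$ satisfies $\frac12\log(t/s)<C$. Note that $s<t\le1$ and $1-t=\rho^2(1-s')$. For $n\ge3$, let
\begin{gather*}
p=s^{n/2-1},\qquad q=t^{n/2-1},\\
M_1=\lceil n^3q/p\rceil,\qquad M_2=\lceil 1/(n^2q)\rceil .
\end{gather*}
Then $\frac1n\log M_1\to\frac12\log(t/s)<C$ and $\frac1n\log M_2\to\frac12\log(1/t)$.

\textbf{Code Construction:} Draw independent random planes $F_{ij}$, for $1\le i\le M_1$ and $1\le j\le M_2$, independently of the source. Let $\setk$ consist of all pairs $(i,j)$ and an extra symbol $0$. Then $\frac1n\log|\setk|\to\frac12\log(1/s)=R$. Take a channel code with $M_1$ messages from (W1).

\textbf{Encoder:} Terminal $A$ lets $K$ be the first pair $(i,j)$ such that $X^n$ is $s$-close to $F_{ij}$, and sends $i$ with the channel code. If there is no such pair, it sets $K=0$ and sends the message $1$.

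\textbf{Decoder:} Terminal $B$ decodes a message $\hat\imath$. It outputs $L=(\hat\imath,\hat\jmath)$, where $\hat\jmath$ is the first index such that $Y^n$ is $t$-close to $F_{\hat\imath\hat\jmath}$, or $\hat\jmath=1$ if there is none. In particular, $L$ is never $0$.

\textbf{Error Analysis:} We average over the planes. The channel code fails with probability tending to $0$. If it succeeds, then $K=L$ unless one of the following events occurs.
\begin{itemize}
\item $\sete_1$: $K=0$.
\item $\sete_2$: for some $i$ and some $j\ne j'$, the vector $X^n$ is $s$-close to $F_{ij}$ and $Y^n$ is $t$-close to $F_{ij'}$.
\item $\sete_3$: $K\ne0$ and $Y^n$ is not $t$-close to $F_K$.
\end{itemize}
Condition on $X^n$ and $Y^n$, which are almost surely nonzero. Lemma~\ref{lem:plane}(b) and the independence of the planes give
\begin{align*}
\Pr\{\sete_1\}&=(1-p)^{M_1M_2}\le e^{-pM_1M_2}\le e^{-n},\\
\Pr\{\sete_2\}&\le M_1M_2(M_2-1)\,pq
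\le\frac{2n^3q}{p}\cdot\frac{2}{n^4q^2}\cdot pq=\frac4n .
\end{align*}
The second line uses $\lceil y\rceil\le2y$ for $y\ge1$, and $\lceil y\rceil(\lceil y\rceil-1)\le2y^2$ for $y>0$.

If $\rho=0$, then $t=1$ and $\sete_3$ is empty. Let $\rho>0$, and let $\Pi$ be the projection onto $F_K$, where $F_0$ is any fixed plane. On $\sete_3$, \eqref{eq:source} and the triangle inequality yield
\begin{equation}\label{eq:e3}
\begin{split}
\rho\sqrt{1-s'}\,\|Y^n\|&>\|\Pi Y^n\|\\
&\ge\rho\sqrt{1-s}\,\|X^n\|-\sigma\|\Pi N^n\| .
\end{split}
\end{equation}
The projection $\Pi$ depends only on $X^n$ and the planes. It is therefore independent of $N^n$, and $\E\|\Pi N^n\|^2=2$. Moreover, $\|X^n\|^2/n$ and $\|Y^n\|^2/n$ tend to $1$ in probability. After division by $\sqrt n$, the first expression in \eqref{eq:e3} thus tends in probability to $\rho\sqrt{1-s'}$, and the last tends to the strictly larger number $\rho\sqrt{1-s}$. Hence $\Pr\{\sete_3\}\to0$.

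The average of $\Pr\{K\ne L\}$ over the planes therefore tends to $0$. For each $n$, fix planes that do at least as well as the average. The protocol is now deterministic.

\textbf{Entropy:} The event $K=(i,j)$ forces $X^n$ to be $s$-close to the fixed plane $F_{ij}$. By Lemma~\ref{lem:plane}(a), it has probability at most $p$. Also, $\Pr\{K=0\}\le\Pr\{K\ne L\}\to0$, because $L\ne0$. Consequently,
\[
H(K)\ge\Pr\{K\ne0\}\log\frac1p=(1-o(1))(n-2)R .
\]
This establishes \eqref{eq:goal}, and with it the direct part.

\section{Converse Proof of Theorem \ref{thm:main}}\label{sec:converse}
There is nothing to prove if $R^*=\infty$, so let $\rho<1$ and $C<\infty$. Let $H>0$ be achievable with constant $c$, and take a protocol satisfying \eqref{eq:ach} with $\gamma<H$. Since $K$ is a function of $X^n$, we have $I(K;X^n)=H(K)$ and $I(K;X^n|Y^n)=H(K|Y^n)$. Therefore
\begin{align*}
n\,g(H-\gamma)&\overset{(a)}{\le}H(K|Y^n)\\
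&=I(K;Z^n|Y^n)+H(K|Y^n,Z^n)\\
&\overset{(b)}{\le}I(T^n;Z^n)+H(K|L)\\
&\overset{(c)}{\le}nC+1+\epsilon cn .
\end{align*}
Step $(a)$ is Lemma~\ref{lem:info} with $V=K$, together with the monotonicity of $g$. The other steps are the usual ones \cite{AC,LEDB}. Step $(b)$ uses $I(K;Z^n|Y^n)\le I(K,Y^n;Z^n)$, the chain $(K,Y^n)-T^n-Z^n$ and $L=\Psi(Y^n,Z^n)$. Step $(c)$ uses (W2) and Fano's inequality.

Divide by $n$, let $n\to\infty$, and then let $\epsilon,\gamma\to0$. This gives $g(H)\le C=g(R^*)$, so $H\le R^*$. Theorem~\ref{thm:main} is proved. \hfill$\square$

\section{Conclusion}\label{sec:conclusion}
We have proved the CR capacity formula for bivariate Gaussian sources from a chi-squared calculation, the weak law of large numbers, basic properties of information measures and the channel coding theorem. The argument includes channels of capacity zero, independent sources and perfectly correlated sources. Its economy comes from two Gaussian properties, rotation invariance and stability under sums, so it does not cover the general sources of \cite{Polish}.

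\end{document}
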